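# How Sure Can a Machine Be That It Has the True Probabilities?

Claude

*Autonomous unpublished manuscript*

## Abstract

True probabilities may depend on facts that a forecasting machine never sees. We ask how small a bound on its accumulated error a machine can safely announce when its forecasts are in fact exactly right. We treat squared error when at least two outcomes are observed each day, and one-sided error when one outcome is observed. In units of $\sqrt{V\log\log V}$, where $V$ is the accumulated variance of a calibration score, the usual martingale bounds are typically $\sqrt2$ and peak at $2\sqrt2$. We prove that the optimal constants are $1$ and $1+\sqrt2$. The lower bounds come from Natures that pass every almost sure test. For example, someone who secretly forces heads in a sequence of fair tosses can force $(1+\sqrt2-o(1))\sqrt{n\log\log n}$ of the first $n$ tosses, for infinitely many $n$, while keeping the law of the sequence equivalent to the fair one. No larger constant is possible.

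## 1. Introduction

A machine that acts on probabilities needs them to be true, and it also needs grounds for relying on them. Kim (2024) builds both requirements into a Success Criterion for learning: the machine must be correct all but finitely often, and it must be assured of this. In that account, true probabilities are conditional on all true facts, whether or not anyone knows them. The central step, Theorem 4.17 there, asserts that a machine whose calibration is truly guaranteed is wrong only finitely often.

This paper determines how much of such a conclusion can be obtained. We allow the machine every statistical test and unlimited computation, and ask for the best bound it can place on its own error. We answer this for every forecasting rule whose accumulated variance diverges.

The proof has two parts. For the upper bound, recall that the law of the iterated logarithm pays for a union bound over about $\log V$ time scales. We pay only for the scales on which the error actually grows. Because errors cannot cancel, the data show when there are many more than $\sqrt{\log V}$ such scales. This replaces $\sqrt{2V\log\log V}$ by $\sqrt{V\log\log V}$.

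For the lower bound, we construct a Nature who starts deviating on rare, secretly chosen occasions. She gives up as soon as chance stops masking her deviation. Nearly all her attempts are abandoned, but infinitely many are completed, and these match the upper bound.

Two consequences follow. A forecast that passes every almost sure test can still be wrong by a fixed amount on order $\sqrt{n\log\log n}$ of the first $n$ days. Also, the order of moves matters: a Nature who fixes her probabilities in advance reaches the constant $\sqrt2$, while one who reacts to past outcomes reaches $1+\sqrt2$.

Proofs are in Appendix A, and earlier work is discussed in Appendix B. No theorem of Kim (2024) is used in the proofs.

## 2. Notations and Definitions

On each day $t\ge1$, the machine observes a population of $m$ outcomes $X_{t,1},\dots,X_{t,m}\in\{0,1\}$, where $m$ is fixed. The sequence of all outcomes is the *record*. Let $\mathcal F_t$ be the σ-field generated by its first $t$ days.

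**Definition 2.1.** A *machine* is a sequence of $\mathcal F_{t-1}$-measurable forecasts $\pi_t\in(0,1)$. Its *subjective probability* $\Pi$ is the law of the record under which, given $\mathcal F_{t-1}$, the outcomes of day $t$ are independent Bernoulli$(\pi_t)$ variables.

**Definition 2.2.** A *Nature* consists of a probability $P$, a filtration $\mathcal B_t\supseteq\mathcal F_t$ of *true facts*, and $\mathcal B_{t-1}$-measurable *true probabilities* $p_t\in[0,1]$. Given $\mathcal B_{t-1}$, the outcomes of day $t$ are independent Bernoulli$(p_t)$ variables. We write $P_X$ for the law of the record.

**Definition 2.3.** A Nature is *undetectable* if $P_X\ll\Pi$.

Thus an undetectable Nature truly guarantees every property of the record to which the machine gives probability one. This includes calibration on each test set in the sense of Dawid (1982).

We work in two settings. Each has an *error* $d_t$ and an observable *score* $\xi_t$.

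**Setting I.** Here $m=1$, and only Natures with $p_t\ge\pi_t$ for all $t$ are allowed. Put
$$d_t=p_t-\pi_t,\qquad \xi_t=X_{t,1}-\pi_t,\qquad \sigma_t^2=\pi_t(1-\pi_t).$$

**Setting II.** Here $m\ge2$, and every Nature is allowed. With $M=\binom m2$, put
$$d_t=(p_t-\pi_t)^2,\qquad \xi_t=\frac1M\sum_{i<j}(X_{t,i}-\pi_t)(X_{t,j}-\pi_t),\qquad \sigma_t^2=\frac{\pi_t^2(1-\pi_t)^2}{M}.$$

In both settings,
$$|\xi_t|\le1,\qquad E_P[\xi_t\mid\mathcal B_{t-1}]=d_t\in[0,1].$$
Under $\Pi$, the score has conditional mean zero and conditional variance $\sigma_t^2$. Our results hold in both settings unless one is specified. Write
$$D_n=\sum_{t\le n}d_t,\qquad S_n=\sum_{t\le n}\xi_t,\qquad Q_n=\sum_{t\le n}\xi_t^2,\qquad V_n=\sum_{t\le n}\sigma_t^2 .$$

**Assumption 2.4.** $V_n\to\infty$ along every record.

This holds whenever the forecasts stay away from $0$ and $1$. In particular it holds for a constant forecast $\alpha$, which is the situation along the test sets of Kim (2024). Put
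$$\lambda(v)=\sqrt{v\log\log v},\qquad \tau(v)=\min\{n:V_n\ge v\}.$$

**Definition 2.5.** Let $0\le\delta<1$. A *$\delta$-assurance* is a sequence of $\mathcal F_n$-measurable bounds $U_n$ such that, for every allowed Nature,
$$P(D_n\le U_n\text{ for all but finitely many }n)\ge1-\delta .$$
An *assurance* is a $0$-assurance.

Every upper confidence sequence for $D_n$ with coverage $1-\delta$ is a $\delta$-assurance. We judge an assurance by its size under $\Pi$, that is, on the records that arise when the machine is exactly right.

## 3. Kinds of Facts and Assurance

### 3.1. Recorded vs. Hidden Facts

For a constant forecast $\alpha$, Kim (2024) calls Nature *perverse* if $p_t\ne\alpha$ infinitely often. Calibration alone does not exclude this. Independent outcomes with $p_t=\alpha+(1-\alpha)/(t+1)$ deviate every day, and their law is equivalent to $\Pi$ by Kakutani's theorem. Theorem 4.17 of that paper therefore needs a quantitative replacement.

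When there are no hidden facts, one is known. If $p_t$ is $\mathcal F_{t-1}$-measurable and $P_X\ll\Pi$, then $\sum_t(p_t-\pi_t)^2<\infty$ almost surely (Kabanov et al., 1977). Errors of any fixed size then occur only finitely often.

Hidden facts change this. Take $m=1$ and $p_t=\pi_t\pm\pi_t(1-\pi_t)$, with fresh hidden fair signs. Then $P_X=\Pi$, although the machine is always wrong. This is why Setting I restricts the direction of the error and Setting II supplies a second outcome.

### 3.2. What Is Implied by Calibration?

The process $S_n-D_n$ is a martingale under every Nature. Time-uniform martingale bounds therefore give assurances (Howard et al., 2021). For any $\varepsilon>0$, they can be tuned so that, under $\Pi$,
$$U_n=S_n+(\sqrt2+\varepsilon+o(1))\,\lambda(V_n).\tag{1}$$
The score $S_n$ is usually negligible compared with $\lambda(V_n)$, but $\limsup S_n/\lambda(V_n)=\sqrt2$ (Stout, 1970). So (1) has typical constant $\sqrt2$ and peak constant $2\sqrt2$, up to $\varepsilon$. We next show that neither is optimal.

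## 4. How Sure Can a Machine Be?

### 4.1. A Smaller Assurance

Define the observable quantities
$$q_n=100+\max(Q_n,V_n),\qquad L_n=\log\log q_n,$$
$$H_n=\sum_{t\le n}\frac{\xi_t}{\sqrt{q_{t-1}}},\qquad J_n=L_n\sqrt{\log q_n}.$$
Let $r=r(n)$ be the least $r\ge0$ with $q_r\ge q_n/L_n^2$. The machine announces
$$U_n^*=\begin{cases}S_r+\max\limits_{r\le s\le n}(S_n-S_s)+\sqrt{q_n}\,\big(\sqrt{L_n}+3\big)&\text{if }H_n\le J_n,\\[4pt] n&\text{otherwise.}\end{cases}\tag{2}$$
The comparison of $H_n$ with $J_n$ checks that the error has grown on few time scales. The minimum of two assurances is an assurance, so the machine can also keep (1) in reserve.

**Theorem 4.1.** *The sequence $U^*$ is an assurance. More precisely, for each $\delta>0$ there is a number $v_\delta$, depending only on $\delta$, such that every allowed Nature satisfies*
$$P(D_n\le U_n^*\text{ for all $n$ with }q_n\ge v_\delta)\ge1-\delta .$$
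*Under $\Pi$:*

*(i) $\limsup_n U_n^*/\lambda(V_n)\le1+\sqrt2$ almost surely;*

*(ii) $U^*_{\tau(v)}/\lambda(v)\to1$ in probability as $v\to\infty$.*

Announcing $n$ until $q_n\ge v_\delta$ turns $U^*$ into a confidence sequence valid at all times, with the same two constants.

### 4.2. Can the Assurance Be Improved?

We first describe a small deviation on a single day.

**Lemma 4.2.** *For $0\le h\le1$, Nature can choose $p_t$, using a fresh hidden coin, so that $d_t=h\sigma_t^2$ and the following holds. After the coin is averaged out, the outcomes of day $t$ have a positive density $g_t^h$ with respect to $\Pi(\cdot\mid\mathcal F_{t-1})$. For $0\le h,h'\le\bar h\le1$,*
$$|g_t^h-1|=O(\bar h),\qquad E_\Pi\big[(g_t^h-1)(g_t^{h'}-1)\mid\mathcal F_{t-1}\big]=hh'\sigma_t^2+O(\bar h^4\sigma_t^2).$$
*The implied constants depend only on $m$.*

We call this *playing $h$*.

Now cut time into rapidly growing blocks. In block $k$, Nature attempts a deviation with probability slightly below $k^{-1/2}$. With a further probability slightly above $k^{-1/2}$, chance runs against her deviation by $a\approx\sqrt{\log k}$ standard deviations and conceals that much of it. The product of these probabilities is not summable, so this happens infinitely often. She can also let the visible score rise by $b$ standard deviations. We show that all her attempts, including the abandoned ones, remain undetectable when $b^2\le2a^2$. The error in a completed attempt is $a+b$.

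**Theorem 4.3.** *Every undetectable Nature satisfies*
$$\limsup_{n\to\infty}\frac{D_n}{\lambda(V_n)}\le1+\sqrt2\qquad\text{almost surely.}$$
*For every machine and every $\varepsilon>0$, some Nature attains equality almost surely, while $P_X$ is equivalent to $\Pi$ and within total variation distance $\varepsilon$ of it.*

An assurance has to cover this Nature, whose records cannot be told apart from those of a correct machine. Together with the choice $b=0$, this shows that both constants in Theorem 4.1 are optimal.

**Theorem 4.4.** *Every $\delta$-assurance $U$ satisfies*

*(i) $\Pi\big(\limsup_n U_n/\lambda(V_n)\ge1+\sqrt2\big)\ge1-\delta$;*

*(ii) $\liminf_{v\to\infty}\Pi\big(U_{\tau(v)}\le\gamma\lambda(v)\big)\le\delta$ for every $\gamma<1$.*

We can now say how perverse an undetectable Nature can be when her deviations have a fixed size and direction.

**Corollary 4.5.** *Let $m=1$, $\pi_t\equiv\alpha$ and $\alpha<\beta\le1$. Let $N_n$ count the days $t\le n$ with $p_t\neq\alpha$. Every undetectable Nature with $p_t\in\{\alpha\}\cup[\beta,1]$ satisfies*
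$$\limsup_{n\to\infty}\frac{N_n}{\sqrt{n\log\log n}}\le(1+\sqrt2)\,\frac{\sqrt{\alpha(1-\alpha)}}{\beta-\alpha}\qquad\text{almost surely.}$$
*Equality holds almost surely for some Nature with $p_t\in\{\alpha,\beta\}$ and $P_X$ equivalent to $\Pi$.*

The example in the abstract is the case $\alpha=1/2$, $\beta=1$.

### 4.3. What Does Nature Need?

The Nature of Theorem 4.3 reacts to outcomes, and her error peaks only occasionally. Two complements, proved by classical methods, show that both features are necessary. Say that Nature *moves first* if every $p_t$ is $\mathcal B_0$-measurable.

**Proposition 4.6.** *Let $\pi_t\equiv\alpha$. An undetectable Nature who moves first satisfies $\limsup_n D_n/\lambda(V_n)\le\sqrt2$ almost surely, and some such Nature attains equality.*

**Proposition 4.7.** *Let $\pi_t\equiv\alpha$, and let $f\ge0$ be nondecreasing. Some undetectable Nature almost surely has $D_n\ge f(n)$ for all but finitely many $n$ if and only if $\sum_n f(n)^2/n^2<\infty$.*

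## 5. Conclusion

In units of $\sqrt{V_n\log\log V_n}$, we have shown the following.

- A correct machine can announce a bound that is typically $1$ and peaks at $1+\sqrt2$, by Theorem 4.1.
- Neither constant can be lowered, by Theorem 4.4.
- An undetectable Nature can inflict an error that peaks at $1+\sqrt2$, and no more, by Theorem 4.3.
- If she moves first against a constant forecast, her best constant is $\sqrt2$, by Proposition 4.6.

The lower bounds apply to all measurable assurances, while the upper bound is an explicit formula. The limit is thus set by the facts missing from the record, and more computing power does not remove it. The results are asymptotic, and we have not determined the second-order terms.

## References

Bash, B., Goeckel, D., and Towsley, D. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE J. Sel. Areas Commun.*, 31, 2013.

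Dawid, A. P. The well-calibrated Bayesian. *J. Amer. Statist. Assoc.*, 77, 1982.

Donoho, D. and Jin, J. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32, 2004.

Fan, X., Grama, I., and Liu, Q. Exponential inequalities for martingales with applications. *Electron. J. Probab.*, 20, 2015.

Farrell, R. H. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 35, 1964.

Freedman, D. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.*, 1, 1973.

Freedman, D. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

Genovese, C., Jin, J., Wasserman, L., and Yao, Z. A comparison of the lasso and marginal regression. *J. Mach. Learn. Res.*, 13, 2012.

Harris, M. and Keane, M. Random coin tossing. *Probab. Theory Related Fields*, 109, 1997.

Howard, S., Ramdas, A., McAuliffe, J., and Sekhon, J. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 49, 2021.

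Ingster, Yu. I. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 6, 1997.

Johnson, D., Tarlow, D., Duvenaud, D., and Maddison, C. Experts don't cheat: learning what you don't know by predicting pairs. *ICML*, 2024.

Kabanov, Yu., Liptser, R., and Shiryaev, A. On the question of absolute continuity and singularity of probability measures. *Math. USSR-Sbornik*, 33, 1977.

Kakutani, S. On equivalence of infinite product measures. *Ann. of Math.*, 49, 1948.

Ker, A. A capacity result for batch steganography. *IEEE Signal Process. Lett.*, 14, 2007.

Kim, J. Can machines learn the true probabilities? *ICML*, 2024.

Kim, J. and Kang, J. Machine learning beyond statistical consistency for hybrid AI. arXiv:2611.01914, 2026.

Levin, D., Pemantle, R., and Peres, Y. A phase transition in random coin tossing. *Ann. Probab.*, 29, 2001.

Robbins, H. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 41, 1970.

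Stout, W. A martingale analogue of Kolmogorov's law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete*, 15, 1970.

## Appendix A. Proofs

Besides the maximal inequalities of Ville and Doob, we use three published results.

- **Lévy's theorem** (see Freedman, 1973). For adapted variables $0\le Y_t\le1$, the sum $\sum Y_t$ and the sum of the one-step conditional means almost surely converge or diverge together. When they diverge, the ratio of their partial sums tends to $1$.
- **Freedman's inequality** (1975). A martingale $W$ with $W_0=0$ and increments bounded by $1$ satisfies
$$P(\exists n:W_n\ge x,\ \langle W\rangle_n\le v)\le\exp\big(-x^2/(2(x+v))\big).$$
- **Kakutani's theorem** (1948). If the factors of one product measure have positive densities $f_k$ with respect to those of another, and $\sum_kE(\sqrt{f_k}-1)^2<\infty$, then the two products are equivalent.

We begin with two standard estimates.

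**Lemma A.1.** *Let $\zeta_t$ be adapted, with $|\zeta_t|\le1$ and one-step conditional means $e_t$. Put $\psi(\theta)=\theta^2/2+\theta^3$.*

*(a) For $0\le\theta\le1/2$, the following process is a supermartingale:*
$$\exp\Big(\theta\sum_{t\le n}(e_t-\zeta_t)-\psi(\theta)\sum_{t\le n}\zeta_t^2\Big).$$

*(b) For each $\delta>0$ there is $y_\delta$, depending only on $\delta$, such that with probability at least $1-\delta$,*
$$\sum_{t\le n}(e_t-\zeta_t)\le6\lambda(y)\quad\text{for all $n$ and all }y\ge\max\Big(y_\delta,\sum_{t\le n}\zeta_t^2\Big).$$

**Proof.** For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2/2-|x|^3$. Hence $\exp(-\theta\zeta_t-\psi(\theta)\zeta_t^2)\le1-\theta\zeta_t$. The right side has conditional mean $1-\theta e_t\le e^{-\theta e_t}$, which proves (a).

For $k\ge2$, take $\theta_k=\sqrt{e^{-k}\log k}$, and note that $\psi(\theta_k)\le\theta_k^2$. Except with probability $k^{-2}$, the corresponding supermartingale stays below $k^2$. In that case $\sum_{t\le n}\zeta_t^2\le e^k$ implies $\sum_{t\le n}(e_t-\zeta_t)\le3\sqrt{e^k\log k}$. For large $k$ and $e^{k-1}<y\le e^k$, this is at most $6\lambda(y)$. A union bound over large $k$ proves (b). Q.E.D.

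**Lemma A.2.** *Let $A_n=\max_{0\le s\le n}(S_n-S_s)$. Under $\Pi$, we have $\limsup_n A_n/\lambda(V_n)\le\sqrt2$ almost surely, and $A_{\tau(v)}/\lambda(v)\to0$ in probability.*

**Proof.** Fix $\gamma>1$ and an integer $K\ge1$. For $v=\gamma^k$, put $t_i=\tau(iv/K)$ for $0\le i\le K$, with $t_0=0$. Apply Freedman's inequality after each $t_i$. Outside events whose probabilities are summable in $k$,
$$S_n-S_{t_i}\le\gamma\sqrt{2v\log k}\quad\text{whenever }n\ge t_i,\ V_n\le v,$$
$$S_{t_i}-S_s\le2\sqrt{(v/K)\log k}\quad\text{whenever }s\ge t_i,\ V_s-V_{t_i}\le v/K .$$
Suppose $s\le n$ and $\gamma^{k-1}<V_n\le\gamma^k$. Both bounds apply to the largest $i$ with $t_i\le s$. By Borel–Cantelli, the limsup is at most $\sqrt\gamma\,(\gamma\sqrt2+2/\sqrt K)$. Now let $\gamma\downarrow1$ and $K\to\infty$.

For the second claim, $A_{\tau(v)}\le2\max_{s\le\tau(v)}|S_s|$, whose second moment is $O(v)$ by Doob's inequality. Q.E.D.

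**Proof of Theorem 4.1.** Fix a Nature and $\delta>0$. Define the weighted error and the times at which it is about to pass an integer:
$$G_n=\sum_{t\le n}\frac{d_t}{\sqrt{q_{t-1}}},\qquad T_j=\inf\{t\ge0:G_{t+1}>j\}\quad(j\ge1).$$
The process $G$ is nondecreasing. Each $T_j$ is a $(\mathcal B_t)$-stopping time, because $G_{t+1}$ is $\mathcal B_t$-measurable.

*Step 1: a good event.* For $s\le n$, write $\Delta_{s,n}=(D_n-D_s)-(S_n-S_s)$. For $n\ge s=T_j$, put
$$W_n^j=\int_0^{1/2}\exp\big(\theta\Delta_{s,n}-\psi(\theta)(Q_n-Q_s)\big)\frac{\sqrt{q_s}}{(1+\theta\sqrt{q_s})^2}\,d\theta .$$
By Lemma A.1(a), this is a nonnegative supermartingale from time $T_j$ on, with initial value at most $1$. By Ville's inequality and a union bound, there is $C=C(\delta)$ such that, with probability at least $1-\delta/3$,
$$W_n^j\le Cj\log^2(j+1)\quad\text{for all $j$ and all }n\ge T_j.\tag{3}$$

Next, observe that
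$$\sum_{t\le n}\frac{\xi_t^2}{q_{t-1}}\le\sum_{t\le n}\frac{\xi_t^2}{99+Q_t}\le\log q_n .$$
Apply Lemma A.1(b) to $\xi_t$ and to $\xi_t/\sqrt{q_{t-1}}$. With probability at least $1-2\delta/3$,
$$D_n\le S_n+6\lambda(q_n)\quad\text{and}\quad G_n\le H_n+6\lambda(\log q_n)\tag{4}$$
whenever $q_n$ exceeds a constant depending only on $\delta$.

Work on the event where (3) and (4) hold. Fix $n$, and write $q=q_n$, $L=L_n$ and $r=r(n)$. In Steps 2 and 3, all estimates are as $q\to\infty$, with constants depending only on $\delta$. Since $D_n\le n$, we may assume $H_n\le J_n$. Then (4) gives $G_n\le2J_n$ for large $q$.

*Step 2: the early error.* The increments of $(q_t)$ are at most $1$, so $q/L^2\le q_r\le q/L^2+1$ for large $q$. Thus (4) gives
$$D_r\le S_r+o(\sqrt q).\tag{5}$$
Put $j=\lfloor G_r\rfloor+1$ and $s=\min(T_j,n)$. Then $s\ge r$ and $G_s-G_r\le1$. Every weight up to day $n$ is at least $q^{-1/2}$, so
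$$D_s-D_r\le\sqrt q.\tag{6}$$
Moreover $j\le G_n+1\le3J_n$, and hence
$$\log j\le L/2+O(\log L).\tag{7}$$

*Step 3: the remaining error.* We claim that
$$\Delta_{s,n}\le\sqrt q\,\big(\sqrt L+1+o(1)\big).\tag{8}$$
We may assume $\Delta_{s,n}>0$, so that $s=T_j<n$. Put $u=\sqrt L$, and restrict the integral defining $W^j_n$ to $u/\sqrt q\le\theta\le(u+1)/\sqrt q$. Since $q/L^2\le q_s\le q$, this interval has mixing mass at least $1/(L(u+2)^2)$. On it,
$$\psi(\theta)(Q_n-Q_s)\le(u+1)^2/2+o(1).$$
Taking logarithms in (3) and using (7), we obtain
$$\frac{u\,\Delta_{s,n}}{\sqrt q}\le\frac{(u+1)^2}{2}+\frac L2+O(\log L)=u^2+u+O(\log L).$$
This proves (8).

Adding (5), (6) and (8) gives
$$D_n\le S_r+(S_n-S_s)+\sqrt q\,\big(\sqrt L+2+o(1)\big).$$
This is at most $U_n^*$ once $q$ exceeds some $v_\delta$. Since $q_n\to\infty$ and $\delta$ is arbitrary, $U^*$ is an assurance.

*Step 4: the size under $\Pi$.* Lévy's theorem gives $q_n/V_n\to1$. Apply Lemma A.1(b) to $\pm\xi_t$ and to $-\xi_t/\sqrt{q_{t-1}}$. Almost surely, $S_{r(n)}=o(\sqrt{q_n})$, and $H_n\le J_n$ for all large $n$. Therefore
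$$(1-o(1))\lambda(V_n)\le U_n^*\le A_n+(1+o(1))\lambda(V_n).$$
Lemma A.2 now gives (i) and (ii). Q.E.D.

**Proof of Lemma 4.2.** In Setting I, take $p_t=\pi_t+h\sigma_t^2$. Then $g_t^h=1+h\xi_t$, and all claims are immediate.

In Setting II, take $p_t=\pi_t\pm\pi_t(1-\pi_t)\sqrt{h/M}$, with a fair sign. Then $p_t\in(0,1)$ and $d_t=h\sigma_t^2$. Writing $Y_i=X_{t,i}-\pi_t$, we have
$$g_t^h=\frac12\sum_{\pm}\prod_{i=1}^m\Big(1\pm\sqrt{h/M}\,Y_i\Big)=1+\sum_{j\ge1}(h/M)^j\sum_{|I|=2j}\prod_{i\in I}Y_i .$$
This gives the uniform bound. The products over distinct sets $I$ are conditionally orthogonal under $\Pi$, so the required conditional expectation is
$$\sum_{j\ge1}\Big(\frac{hh'}{M^2}\Big)^j\binom m{2j}\big(\pi_t(1-\pi_t)\big)^{2j}.$$
The first term is $hh'\sigma_t^2$, and the others total $O(\bar h^4\sigma_t^2)$. Q.E.D.

For small $\bar h$, Taylor expansion in Lemma 4.2 gives the following, where $E$ denotes $E_\Pi[\,\cdot\mid\mathcal F_{t-1}]$:
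$$E\big[g_t^{h'}\log g_t^h\big]=\Big(hh'-\frac{h^2}2\Big)\sigma_t^2+O(\bar h^3\sigma_t^2),\qquad E\big[g_t^{h'}(\log g_t^h)^2\big]=O(\bar h^2\sigma_t^2),\tag{9}$$
$$E\big[(g_t^h)^{1+x}\big]=1+\tfrac12x(1+x)h^2\sigma_t^2+O(\bar h^3\sigma_t^2)\quad\text{uniformly in }0\le x\le1.\tag{10}$$

**Proof of Theorem 4.3.** If $P_X\ll\Pi$, then Theorem 4.1(i) holds $P$-almost surely. Since $U^*$ is an assurance, the upper bound follows.

We give the construction with a parameter $c\in[0,\sqrt2]$. The present theorem uses $c=\sqrt2$, and the next also uses $c=0$.

*Step 1: the construction.* Put $\tau_k=\tau(k!)$. By Assumption 2.4 and König's lemma, each $\tau_k$ is bounded. Block $k$ consists of the days in $(\tau_{k-1},\tau_k]$. We use only blocks $k\ge k_0$, where $k_0$ is large. Suppressing the index $k$, set
$$B=k!-(k-1)!,\qquad \ell=\log k,\qquad \rho=\ell^{3/4},\qquad \eta=k^{-1/2}e^{-\rho},$$
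$$a=\sqrt{\ell-4\rho},\qquad b=ca,\qquad \varphi=a+b .$$
For $t$ in the block and $u\in\{b,\varphi\}$, define
$$z_t=\frac{V_t-V_{\tau_{k-1}}}B,\qquad \Lambda_t^u=\prod_{s=\tau_{k-1}+1}^{t}g_s^{u/\sqrt B}.$$
These are functions of the record, and $|z_{\tau_k}-1|\le1/B$. Consider the conditions
$$\Big|\log\Lambda_t^b-\frac{b^2}2z_t\Big|\le\frac\rho{10},\qquad\Big|\log\Lambda_t^\varphi-\frac{b^2-a^2}2z_t\Big|\le\frac\rho{10}.\tag{11}$$
Let $\Gamma_k$ be the event that both hold throughout the block. Let $\kappa$ be the first day of the block on which one fails, with $\kappa=\tau_k$ on $\Gamma_k$.

Nature tosses independent hidden coins $I_k$ with $P(I_k=1)=\eta$. If $I_k=1$, she plays $\varphi/\sqrt B$ on the days $\tau_{k-1}<t\le\kappa$. On all other days she sets $p_t=\pi_t$. The event $\{\tau_{k-1}<t\le\kappa\}$ belongs to $\mathcal F_{t-1}$, so this defines an allowed Nature.

*Step 2: the record is undetectable.* Given the earlier record, block $k$ has density $1+R_k$ with respect to $\Pi$, where
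$$R_k=\eta(\Lambda_\kappa^\varphi-1).$$
In one day, the expressions in (11) change by $o(1)$, uniformly over records. So at time $\kappa$, both are at most $\rho/9$. Since $b^2\le2a^2$,
$$2\log\Lambda_\kappa^\varphi-\log\Lambda_\kappa^b\le\Big(\frac{b^2}2-a^2\Big)z_\kappa+\frac\rho3\le\frac\rho3 .$$
Thus $(\Lambda_\kappa^\varphi)^2\le e^{\rho/3}\Lambda_\kappa^b$. Both stopped products have conditional $\Pi$-mean one. Hence
$$E_\Pi[R_k\mid\mathcal F_{\tau_{k-1}}]=0,\qquad E_\Pi[R_k^2\mid\mathcal F_{\tau_{k-1}}]\le\eta^2e^{\rho/3}\le\chi_k:=\frac{e^{-(\log k)^{3/4}}}k .$$
The series $\sum\chi_k$ converges.

The density of $P_X$ on $\mathcal F_{\tau_k}$ is the martingale $Z_k=\prod_{j=k_0}^k(1+R_j)$, and $E_\Pi Z_k^2\le\prod_{j\ge k_0}(1+\chi_j)$. It therefore converges in $L^2(\Pi)$ to the density $Z_\infty$ of $P_X$.

Both $\sum R_k$ and $\sum R_k^2$ converge $\Pi$-almost surely, and $R_k\ge-1/2$. So $Z_\infty>0$, and the two laws are equivalent. Finally, $E_\Pi(Z_\infty-1)^2\to0$ as $k_0\to\infty$, so their total variation distance can be made less than $\varepsilon$.

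*Step 3: the chance of completing an attempt.* Given $\mathcal F_{\tau_{k-1}}$, let $\Pi_k^b$ be the law of the block with density $\Lambda^b_{\tau_k}$. For $u\in\{b,\varphi\}$, consider
$$\log\Lambda_t^u-(ub-u^2/2)z_t .$$
These are the two processes in (11), because $\varphi b-\varphi^2/2=(b^2-a^2)/2$. By (9), under $\Pi_k^b$ each is the sum of a martingale with total variance $O(\ell)$ and a term bounded by $O(\ell^{3/2}B^{-1/2})$. Doob's inequality gives, uniformly in the earlier record,
$$\Pi_k^b(\Gamma_k)\ge1-O(\ell/\rho^2)\longrightarrow1.\tag{12}$$

On $\Gamma_k$, the conditions (11) give $\Lambda_{\tau_k}^\varphi\ge e^{-a^2/2-\rho/4}\Lambda_{\tau_k}^b$. Also $\eta e^{-a^2/2}=e^\rho/k$. Let $\mathcal H_k$ be generated by $\mathcal F_{\tau_k}$ and the coins $I_j$ with $j\le k$. For every event $E\in\mathcal F_{\tau_k}$,
$$P\big(\{I_k=1\}\cap\Gamma_k\cap E\mid\mathcal H_{k-1}\big)=\eta\,E_\Pi\big[\Lambda^\varphi_{\tau_k}1_{\Gamma_k\cap E}\mid\mathcal F_{\tau_{k-1}}\big]\ge\frac1k\,\Pi_k^b(\Gamma_k\cap E).\tag{13}$$

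*Step 4: the error.* On $\{I_k=1\}\cap\Gamma_k$, Nature plays $\varphi/\sqrt B$ throughout the block. Since $B\sim k!$ and $\log\log k!\sim\log k$,
$$D_{\tau_k}\ge\frac{\varphi}{\sqrt B}(B-1)=(1+c-o(1))\,\lambda(k!).\tag{14}$$
By (12), (13) and Lévy's theorem, this event almost surely occurs for infinitely many $k$. As $V_{\tau_k}\sim k!$, the choice $c=\sqrt2$ completes the proof. Q.E.D.

**Proof of Theorem 4.4.** (i) Under the Nature of Theorem 4.3, the event $\limsup U_n/\lambda(V_n)\ge1+\sqrt2$ has probability at least $1-\delta$. It depends only on the record, so its $\Pi$-probability is at least $1-\delta-\varepsilon$. Let $\varepsilon\downarrow0$.

(ii) Use the construction with $c=0$. Then $\Pi_k^b=\Pi(\cdot\mid\mathcal F_{\tau_{k-1}})$. Put
$$E_k=\{U_{\tau_k}\le\gamma\lambda(k!)\},\qquad y_k=\Pi(\Gamma_k\cap E_k\mid\mathcal F_{\tau_{k-1}}).$$
By (14), for large $k$ the event $\{I_k=1\}\cap\Gamma_k\cap E_k$ implies $D_{\tau_k}>U_{\tau_k}$. With $P$-probability at least $1-\delta$, only finitely many of these events occur.

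By (13) and Lévy's theorem, $\sum y_k/k<\infty$ with $P$-probability at least $1-\delta$, and hence with $\Pi$-probability at least $1-\delta-\varepsilon$. On that event, the Cesàro averages of $y_k$ tend to zero by Kronecker's lemma. Since $0\le y_k\le1$, taking expectations gives
$$\limsup_{K\to\infty}\frac1K\sum_{k=k_0}^K\Pi(\Gamma_k\cap E_k)\le\delta+\varepsilon .$$
By (12), $\Pi(\Gamma_k)\to1$. Therefore $\liminf_k\Pi(E_k)\le\delta+\varepsilon$, and $\varepsilon$ is arbitrary. Q.E.D.

**Proof of Corollary 4.5.** We have $D_n\ge(\beta-\alpha)N_n$ and $V_n=\alpha(1-\alpha)n$. The upper bound thus follows from Theorem 4.3.

For equality, modify the Nature constructed there. Whenever she would play $h$, she instead uses a fresh hidden coin to choose $p_t=\beta$ with probability $h\alpha(1-\alpha)/(\beta-\alpha)$, and $p_t=\alpha$ otherwise. This is a probability when $k_0$ is large.

The joint law of the record and the coins $I_k$ is unchanged. The conditional probabilities of choosing $\beta$ sum to $\widetilde D_n/(\beta-\alpha)$, where $\widetilde D_n\to\infty$ is the error of the unmodified construction. Lévy's theorem gives $(\beta-\alpha)N_n/\widetilde D_n\to1$. Q.E.D.

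**Proof of Proposition 4.6.** If Nature moves first, every $D_n$ is $\mathcal B_0$-measurable. Choose $\mathcal B_0$-measurable times $n_j\ge j$ along which $D_n/\lambda(V_n)$ tends to its limsup. Given $\mathcal B_0$, the variable $S_n-D_n$ has mean zero and variance at most $n$. Hence $(S_{n_j}-D_{n_j})/\lambda(V_{n_j})\to0$ in probability, and almost surely along a subsequence. It follows that
$$\limsup_n D_n/\lambda(V_n)\le\limsup_n S_n/\lambda(V_n).$$
The right side is at most $\sqrt2$, by Lemma A.2 and undetectability.

For equality, keep the blocks and the numbers $B,\ell,\rho$ from the proof of Theorem 4.3. The blocks are now deterministic. Nature selects each block $k\ge k_0$ independently with probability $1/k$. Throughout a selected block she plays $\sqrt{2(\ell-\rho)/B}$. All her coins are tossed in advance. Infinitely many blocks are selected, so the limsup is at least $\sqrt2$.

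Block $k$ has density $f_k=1+(\Lambda-1)/k$, where $\Lambda$ is the density of a selected block. Put $x=\rho/(2\ell)$. By (10),
$$1\le E_\Pi\Lambda^{1+x}\le\exp\big(x(1+x)(\ell-\rho)+o(1)\big).$$
For $y\ge-1$ we have $(\sqrt{1+y}-1)^2\le\min(y^2,|y|)\le|y|^{1+x}$. Therefore
$$E_\Pi(\sqrt{f_k}-1)^2\le\frac{1+E_\Pi\Lambda^{1+x}}{k^{1+x}}=O\Big(\frac{e^{x^2\ell-x\rho}}k\Big)=O\Big(\frac{e^{-\sqrt{\log k}/4}}k\Big).$$
This is summable, so Kakutani's theorem applies. Q.E.D.

**Proof of Proposition 4.7.** Write $\sigma^2$ for the constant value of $\sigma_t^2$.

If the series converges, let Nature play $h_t=\min\{1,2f(2t)/(\sigma^2t)\}$ on day $t$. Then $\sum h_t^2<\infty$, so she is undetectable by Lemma 4.2 and Kakutani's theorem. For large $n$,
$$D_n\ge\sum_{n/2\le t\le n}\frac{2f(2t)}t\ge f(n).$$

If the series diverges, choose a nonnegative square-summable sequence $(y_n)$ with $\sum y_nf(n)/n=\infty$. By the dual form of Hardy's inequality, $w_t=\sum_{n\ge t}y_n/n$ is square-summable. The series $\sum w_t\xi_t$ converges almost surely under $\Pi$, and hence under every undetectable Nature. The martingale series $\sum w_t(\xi_t-d_t)$ also converges. Thus
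$$\sum_n\frac{y_nD_n}n=\sum_tw_td_t<\infty\quad\text{almost surely},$$
which forces $D_n<f(n)$ infinitely often. Q.E.D.

## Appendix B. Some Literature for Sections 3 and 4

**The question.** The distinction between being correct and being assured, the conditioning on unknown facts, and the notion of perversity are taken from Kim (2024), which builds on Dawid (1982). Kim and Kang (2026) develop the truth and assurance conditions further. Using paired outcomes to expose the squared error of a probability forecast is an established idea; see Johnson et al. (2024).

**Upper bounds.** The closest result we know is the confidence sequence of Howard et al. (2021) for a running sum of conditional means, which gives (1). The method of mixtures is described by Robbins (1970), and Lemma A.1(a) is a variant of an inequality of Fan et al. (2015). The new step in Theorem 4.1 is to restart the mixture at the unobserved times $T_j$ and to bound the number of restarts from the record.

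**Lower bounds.** Iterated-logarithm lower bounds in sequential testing go back to Farrell (1964), for a fixed unknown parameter. For hidden deviations, the square-root laws of Ker (2007) and Bash et al. (2013) identify $\sqrt n$ as the critical scale at a fixed horizon. Harris and Keane (1997) and Levin et al. (2001) give infinite sequences in which a biased coin, used at hidden renewal times, is undetectable. In their undetectable examples, the expected number of biased tosses among the first $n$ is $o(\sqrt n)$.

**The constants.** The construction in Proposition 4.6 is a block version of the sparse mixtures of Ingster (1997) and Donoho and Jin (2004), and Proposition 4.7 is a form of Kakutani's square-summability condition. The arithmetic behind $1+\sqrt2$ also appears in the exact-recovery boundary $(1+\sqrt{1-\vartheta})^2$ for sparse signals, at sparsity exponent $\vartheta=1/2$ (Genovese et al., 2012). In that model, signals of this size are easily detected. In Theorem 4.3, the stopping rule (11) is what keeps them undetectable.
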